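# Hierarchical Bandits with Clusters of the Same Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bandit problem with $C$ clusters of $B$ arms each. All clusters have the same unknown reward profile, up to an unknown offset and an unknown rearrangement of the arms. First, we show that the minimax regret over $T$ rounds is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{BT}+\min\big\{B^{1/4}\sqrt{CT},\ C^{1/3}T^{2/3}\big\}\Big\}.$$

Over long horizons, each additional cluster therefore costs as much as $\sqrt B$ arms. The lower bound holds even if the clusters are unimodal and the profile is known. Second, for unimodal clusters whose slopes differ by at most a factor $\kappa$, we show that the same formula holds with $\min\{B,\kappa^{2/3}\}$ in place of $B$, up to one logarithmic factor. Both results extend to clusters of different shapes, provided that the best cluster dominates the others by a margin.

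## 1. Introduction

### 1.1 Motivation

In the hierarchical unimodal bandit problem of Zhao, Zhang and Li (2022), the arms are divided into clusters, and the mean rewards in each cluster have a single peak. The model assumes no relation between different clusters.

Both examples in that paper have such a relation. In the road navigation example, the two routes have rewards $(150,155,140)$ and $(120,125,110)$, which differ by a constant. In the millimeter wave example, the signal strength is a channel factor times a beam factor, so in decibels the channels also differ by constants.

If the arms of different clusters are aligned, the learner can find the best position once and compare all clusters there. Alignment is easily lost, however: the same beam pattern may point in different directions on different channels. This leads to our question.

*How much does it help to know that the clusters have the same shape, if we know neither the shape nor how it is placed in each cluster?*

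One might expect no gain, since the peak of one cluster says nothing about the location of the next. But clusters can be compared without finding their peaks, and we determine the price of doing so. Appendix A gives a simple example.

### 1.2 Related work

#### 1.2.1 Hierarchical bandit

Pandey et al. (2007) proposed two-level policies for clustered arms. Zhao et al. (2022) proposed HUUCB, with a stated regret bound of $O(\kappa\sqrt{CT\log T})$, where $\kappa=D_H/D_L$ is the ratio of the slope bounds. Zhao et al. (2026) studied Thompson sampling for unimodal clusters. These works do not use a common shape.

Jedor et al. (2019) is the closest work. They assume that one cluster dominates the others, in the weakest version rank by rank. They observe that suboptimal arms can be the best ones to use when comparing clusters, and that dominance alone leaves the minimax regret at $\sqrt{BCT}$. For clusters of the same shape, their bound under rank-by-rank dominance is at least of order $B/\Delta_i$ for a cluster with gap $\Delta_i$. Our Assumption 1 adds a margin to their condition.

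Rank-one bandits (Katariya et al., 2017) and factored bandits (Zimmert and Seldin, 2018) have gap-dependent bounds that are additive in $B$ and $C$. They require aligned arms.

#### 1.2.2 Unimodal bandit

Yu and Mannor (2011) analyzed a stochastic golden section search under slope bounds. Combes and Proutiere (2014) removed the need to know these bounds. Cutkosky et al. (2023) gave an adaptive method for noisy unimodal optimization. All three consider one cluster. Our subroutine Climb belongs to this family of interval searches.

#### 1.2.3 Techniques

Our tournament is an ordinal version of median elimination (Even-Dar et al., 2006). The shared random threshold in our census is a device from replicable learning (Impagliazzo et al., 2022). Theorem 3 follows the trade-off argument of Lattimore (2015). A transition from $T^{2/3}$ to $\sqrt T$ caused by informative but costly actions also occurs in sparse linear bandits (Hao et al., 2020).

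### 1.3 Main Contributions

1. For clusters of the same shape with arbitrarily arranged arms, we determine the minimax regret up to absolute constants, for all $B$, $C$ and $T$. The main tool is a statistic that ranks clusters correctly even when it gives no accurate estimate of their peaks.
2. For unimodal clusters of the same shape with slope ratio $\kappa$, we determine the minimax regret up to a factor $O(\log(BT))$. For large clusters and long horizons, the term that depends on $C$ is $\kappa^{1/6}\sqrt{CT}$.
3. We prove both results under a weaker margin condition, with the optimal dependence on the margin. We also show that an algorithm that is minimax optimal for unrelated clusters cannot obtain the improved rate.

## 2. Clusters of the Same Shape: Problem Setup

There are $C\ge2$ clusters of $B\ge2$ arms. Pulling arm $j$ of cluster $i$ gives an independent reward in $[0,1]$ with mean $\mu_{ij}$. Let $\mu_{i,(r)}$ be the $r$-th largest mean in cluster $i$, and put

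$$\nu_i=\mu_{i,(1)},\qquad \nu^*=\max_i\nu_i,\qquad \Delta_i=\nu^*-\nu_i .$$

The *gap* of an arm is $\nu^*-\mu_{ij}$. The regret $R(T)$ is the sum of the gaps of the $T$ arms pulled.

We call the clusters **congruent** if $\mu_{ij}=a_i+f(\pi_i(j))$ for some profile $f$, offsets $a_i$ and permutations $\pi_i$, all unknown. Our algorithm needs only the following weaker property.

**Assumption 1 (margin $\rho$).** *There is a cluster $i^*$ such that $\mu_{i^*,(r)}-\mu_{i,(r)}\ge\rho\Delta_i$ for all $i$ and $r$.*

Congruent clusters satisfy this with $\rho=1$. Positive multiplicative gains, $\mu_{ij}=a_if(\pi_i(j))$, satisfy it with $\rho=\min f/\max f$.

The second assumption is that of Zhao et al. (2022). It is optional.

**Assumption 2 (slope ratio $\kappa$).** *Each sequence $\mu_{i1},\dots,\mu_{iB}$ increases and then decreases, where either part may be empty. Moreover, $D_L\le|\mu_{i,j+1}-\mu_{ij}|\le D_H$ for some $D_L,D_H>0$ with $D_H/D_L\le\kappa$.*

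Let $d=\min\{B,\kappa^{2/3}\}$ if Assumption 2 is made, and $d=B$ otherwise. The learner knows $T$, $d$ and $\rho$, and we take $d^{-1/2}\le\rho\le1$. Define

$$\Phi=\min\Big\{T,\ \sqrt{dT}+\min\big\{d^{1/4}\sqrt{CT/\rho},\ (C/\rho^2)^{1/3}T^{2/3}\big\}\Big\}. \tag{1}$$

At $\rho=d^{-1/2}$ this is of order $\min\{T,\sqrt{dCT}\}$, which for $d=B$ is the rate without any structure. Let $\Lambda=1$ if $d=B$, and $\Lambda=\ln^2(eBT)$ if $d<B$. All implied constants are absolute.

We use two published bandit results.

* For $m$ arms with rewards in $[0,1]$, MOSS has expected regret $O(\sqrt{mn})$ in $n$ rounds (Audibert and Bubeck, 2009).
* For $m\ge2$ Bernoulli arms with means in $[1/2,3/4]$, every algorithm has worst-case expected regret $\Omega(\min\{n,\sqrt{mn}\})$ (Auer et al., 2002).

## 3. Probe-and-Compare Algorithm

HUUCB evaluates a cluster by optimizing within it. Our algorithm compares clusters through a cheaper statistic and optimizes only within the winner.

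We first replace each reward $X$ by a Bernoulli variable with parameter $1/4+X/2$. This halves all gaps and preserves both assumptions. For the upper bound we may therefore assume Bernoulli rewards with means in $[1/4,3/4]$.

Suppose that we have an accuracy $\varepsilon$ and a level $\theta$ with

$$|\theta-\nu^*|\le\varepsilon. \tag{2}$$

The **cost** of a pull is $\varepsilon$ plus the gap of the arm. A cluster is **bad** if $\Delta_i\ge\varepsilon/16$. Put $\sigma=\rho\varepsilon/16$. By Assumption 1, a bad cluster lies at least $\sigma$ below $i^*$ at every rank.

**Definition 1.** *A* **probe** *takes a cluster and a random seed, makes fresh pulls in that cluster, and returns an element $Z$ of a totally ordered set. With probability at least $0.9$ over the seed, there must be a value $z$ such that, given the seed,*

$$P(Z\ge z)\ge0.9\ \text{ on } i^*,\qquad P(Z\ge z)\le0.1\ \text{ on every bad cluster}.$$

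The value $z$ may depend on the instance. The algorithm never needs to know it.

**Lemma 1.** *Let $\varepsilon\in[T^{-1/2},1]$ be a power of two, and assume (2).*

*(a) There is a probe whose expected cost, for every cluster and seed, is $O(\Lambda\min\{\sqrt d/\sigma,\ 1/\sigma^2\})$.*

*(b) There is a procedure Finish with the following property. On a cluster that is not bad, with probability at least $0.8$, it has cost $O(\Lambda d/\varepsilon)$ and returns an arm with gap at most $\varepsilon/8$.*

These procedures are given in Appendix B. They terminate whether or not (2) holds. A trial combines them as follows, with $\alpha_s=0.1+0.8/s$ and $\beta_s=(\alpha_s+\alpha_{s+1})/2$.

**Algorithm 1: Trial$(\varepsilon,\theta)$**

1. Draw one seed for all the probes of this trial. Start with all clusters.
2. For $s=1,2,\dots$, while at least two clusters remain:
   * Probe each remaining cluster $t_s=400s^6$ times. Its score is its $\lceil\beta_st_s\rceil$-th largest output.
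   * Keep the half with the highest scores, rounding up.
3. Run Finish on the remaining cluster and return its arm.

For a sufficiently large absolute constant $K$, define

$$Q(\varepsilon)=K\Lambda\Big(\frac d\varepsilon+C\min\Big\{\frac{\sqrt d}{\rho\varepsilon},\frac1{\rho^2\varepsilon^2}\Big\}\Big).$$

Let $\varepsilon_0$ be the smallest power of two that is at least $\sqrt\Lambda\,\Phi/T$. If $\varepsilon_0\ge1$, any policy satisfies Theorem 1 below. Otherwise let $\varepsilon_k=2^k\varepsilon_0$, and define $M$ by $\varepsilon_M=1$. We write $X_t$ for the reward in round $t$.

**Algorithm 2: Probe-and-Compare** (stopped after $T$ pulls)

1. Let $x_M$ be any arm, and let $\theta_M=1/2$.
2. For $k=M,\dots,1$, make $10k$ attempts.
   * An attempt runs Trial$(\varepsilon_k,\theta_k)$ and then averages $256k/\varepsilon_k^2$ fresh pulls of the returned arm.
   * Abandon an attempt as soon as the sum of $\theta_k+2\varepsilon_k-X_t$ over its pulls exceeds $1200kQ(\varepsilon_k)$.
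   * Among the completed attempts, take the one with the largest average. Let $x_{k-1}$ be its arm, and let $\theta_{k-1}$ be its average clipped to $[\theta_k-2\varepsilon_k,\theta_k+2\varepsilon_k]$. If no attempt is completed, set $(x_{k-1},\theta_{k-1})=(x_k,\theta_k)$.
3. For $k=0,\dots,M$, pull $x_k$ until the sum of $\theta_k-3\varepsilon_k-X_t$ over these pulls exceeds $(k+1)/\varepsilon_k$. This never happens for $k=M$.

**Theorem 1.** *Under Assumption 1, and also Assumption 2 if $d<B$, Algorithm 2 satisfies*

$$E[R(T)]=O(\sqrt\Lambda\,\Phi).$$

**Outline of the proof for Theorem 1:**

(1) We construct the probe. For arbitrarily arranged arms, it discards arms at finer and finer scales, until the survivors are numerous enough for their total to reveal a shift of $\sigma$. For unimodal clusters, it measures the width of the peak at a fixed level.

(2) We show that a trial uses $O(C)$ probes, and that with probability at least $1/2$ it finds a good arm at cost at most $Q(\varepsilon)$.

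(3) We show that a failure in phase $k$ has probability at most $4^{-k}$ and adds only $O(\varepsilon_k)$ regret per round.

The details are in Appendices C.1–C.3.

**Remark:** For congruent clusters, the bound with $d=B$ is at most $O(\sqrt{BT}+B^{1/4}\sqrt{CT})$, compared with $O(\sqrt{BCT})$ for MOSS on all arms. It is $o(T)$ as soon as $T\gg B+C$, which can be long before all $BC$ arms could be pulled once. Under Assumption 2 we obtain $O\big((\kappa^{1/3}\sqrt T+\kappa^{1/6}\sqrt{CT})\log(BT)\big)$. The bound for HUUCB, which does not assume congruence, is $O(\kappa\sqrt{CT\log T})$.

## 4. Lower Bounds

**Theorem 2.** *For every algorithm there is a Bernoulli instance that satisfies Assumption 1, satisfies Assumption 2 with slope ratio $d^{3/2}$, and has $E[R(T)]=\Omega(\Phi)$. For $\rho=1$ the instance can be taken congruent, and the bound holds even if the algorithm is told the profile $f$.*

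Theorems 1 and 2 give the rates stated in the abstract. The next result shows that the improvement requires relying on the relation between clusters.

**Theorem 3.** *Let $d\ge20$ and $\sqrt{dT}\le R\le T/48$. Suppose that an algorithm has expected regret at most $R$ on all instances satisfying Assumption 2 with slope ratio $d^{3/2}$. Then it has expected regret $\Omega(dCT/R)$ on some congruent instance of that class.*

**Outline of the proof for Theorems 2 and 3:** We hide the same narrow peak at an independent position in each cluster. We choose $n$ so that the first $n$ pulls of a cluster reveal neither the position of its peak nor whether the cluster has been raised. The algorithm must then either pay for $n$ pulls in every cluster or risk missing the best one. The details are in Appendix C.4.

**Remark:** Let $d=B\ge20$, and let $T$ exceed a large constant times $BC$. By Theorem 3, every algorithm with worst-case regret $O(\sqrt{BCT})$, including MOSS, has regret $\Omega(\sqrt{BCT})$ on some congruent instance.

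## 5. Conclusion

We asked how much a common shape helps in a hierarchical bandit. Over long horizons, it reduces the cost of an additional cluster from $B$ arms to $\sqrt B$ arms, and no further reduction is possible. For unimodal clusters with slope ratio $\kappa$, the cost is $\min\{\sqrt B,\kappa^{1/3}\}$ arms, up to logarithms. We leave open whether the logarithmic factor for $d<B$ can be removed. Our constants were chosen to simplify the proofs, and we have not evaluated the algorithm experimentally.

## Appendix A. Example

This example gives intuition and is not used in the proofs. Let each cluster be flat except for one arm that is higher by $h$. There are two ways to compare its offset with the others to accuracy $\varepsilon$.

* We can find the high arm. This takes about $B/h^2$ pulls and causes regret $B/h$.
* We can sample the flat part. This takes about $1/\varepsilon^2$ pulls and causes regret $h/\varepsilon^2$.

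The cheaper option is most expensive at $h=\varepsilon\sqrt B$, where it costs $\sqrt B/\varepsilon$. Balancing $C\sqrt B/\varepsilon$ against $T\varepsilon$ gives $B^{1/4}\sqrt{CT}$. A general profile has features at many heights, so the probe must find the right scale without knowing the profile.

## Appendix B. Algorithms for a Single Cluster

If $\sigma\sqrt d\ge2^{-10}$, the probe returns the average reward of $\lceil10/\sigma^2\rceil$ uniformly random arms. Otherwise we use one of the two probes below. In that case $\varepsilon\le16\sigma\sqrt d<1/64$. Outputs that are pairs are ordered lexicographically.

### B.1 Arbitrarily arranged arms ($d=B$)

Let $h=\sigma\sqrt B$. Let $y_\ell=2^{-\ell-5}$ for $\ell=0,\dots,L$, where $y_L=\varepsilon$. Define

$$\delta_\ell=\frac1{400}\min\Big\{\frac{y_\ell}h,\frac h{y_\ell}\Big\},\qquad N_\ell=10^8(y_\ell/\sigma)^2 .$$

The seed $U$ is uniform on $[1,2]$, and $K_1$ is a large absolute integer.

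**Algorithm 3: Census probe**

1. Let $A_{-1}$ contain all arms of the cluster.
2. For $\ell=0,\dots,L$:
   * Pull each arm of $A_{\ell-1}$ exactly $\lceil y_\ell^{-2}\ln(1/\delta_\ell)\rceil$ times. Let $A_\ell$ contain those whose average in this stage is at least $\theta-2y_\ell$.
   * If $|A_\ell|\ge UN_\ell$, stop. For each $j\in A_\ell$, take the average $\bar X_j$ of $y_\ell^{-2}$ fresh pulls. Return $(-\ell,S)$, where
   $$S=\sum_{j\in A_\ell}(\bar X_j-\theta+5y_\ell)_+/y_\ell .$$
3. Run MOSS on $A_L$ for $K_1|A_L|/\varepsilon^2$ rounds. Return $(-L-1,\text{ average reward})$, with average $0$ if $A_L$ is empty.

Finish runs MOSS on the cluster for $K_1B/\varepsilon^2$ rounds and returns the arm played in a uniformly random round.

### B.2 Unimodal clusters ($d=\kappa^{2/3}<B$)

To *measure an arm to accuracy $\eta$* is to average $\lceil\lambda/\eta^2\rceil$ fresh pulls. Here $\lambda=K_2\ln(eBT)$ for a large absolute constant $K_2$. We use three subroutines, in which $I$ is an interval of arms.

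**Climb$(I,y)$.** Start with $[p,q]=I$ and repeat the following steps, writing $w=q-p$.

1. Measure the grid arms $p+\lfloor sw/\lceil d\rceil\rfloor$, for $s=0,\dots,\lceil d\rceil$, to accuracy $y/4$.
2. If $w=0$, return the arm $u$ with the largest grid measurement so far, together with that measurement $\hat\mu$.
3. Measure $a=p+\lfloor w/3\rfloor$ and $b=q-\lfloor w/3\rfloor$ to accuracy $y/(24\sqrt d)$. If $a$ measures higher, continue with $[p,b-1]$. Otherwise continue with $[a+1,q]$.

**Level$(I,u,t,\eta)$.** Run a binary search on each side of $u$. The inner end starts at $u$, and the outer end starts just outside $I$. Measure the midpoint to accuracy $\eta$. It becomes the inner end if the measurement is at least $t$, and the outer end otherwise. Stop when the ends are adjacent. Return the interval between the two final inner ends, inclusive.

**Descend$(y_{\min})$.** Start with $I=\{1,\dots,B\}$. For each $y=1,\frac12,\frac14,\dots$ with $y\ge y_{\min}$, compute $(u,\hat\mu)=\text{Climb}(I,y)$. If $\hat\mu<\theta-y$, reject the cluster. Otherwise replace $I$ by Level$(I,u,\theta-3y,y)$.

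**Algorithm 4: Width probe** (no seed is needed)

1. Let $h$ be the power of two in $[64\sigma\sqrt d,128\sigma\sqrt d)$. Note that $h\ge4\varepsilon$.
2. Run Descend$(h)$. If it rejects, return $(0,0)$.
3. With the final $I$ and $u$, let $W=\text{Level}(I,u,\theta-2h,\sigma/4)$.
4. Measure both ends of $W$ to accuracy $\sigma/4$. Return $(|W|,\text{ the smaller measurement})$.

Finish runs Descend$(4\varepsilon)$ and returns the arm found by Climb$(I,\varepsilon/16)$. After a rejection it returns any arm.

## Appendix C. Proof

We first prove Lemma 1(a) when $\sigma\sqrt d\ge2^{-10}$. The average mean of a bad cluster is at least $\sigma$ below that of $i^*$. Take $z$ to be the latter minus $\sigma/2$. Chebyshev's inequality gives the conditions of Definition 1. The cost is $O(1/\sigma^2)$, which is also $O(\sqrt d/\sigma)$. In the remaining proofs of part (a), we assume $\sigma\sqrt d<2^{-10}$.

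### C.1 Proof of Lemma 1 for $d=B$

We have $\sum_\ell\delta_\ell\le0.01$, $N_0>B$, $N_L\ge10^8$ and $N_{\ell-1}=4N_\ell$. Since $y_\ell\ge\varepsilon$, (2) and Hoeffding's inequality give three facts about an arm that enters stage $\ell$.

1. An arm with mean $\nu^*$ fails with probability at most $\delta_\ell$.
2. An arm with mean below $\theta-3y_\ell$ passes with probability at most $\delta_\ell$.
3. For any arm, the cost of one pull times the probability of passing is at most $5y_\ell$.

For the third fact, write the mean as $\theta-2y_\ell-x$. The cost is at most $4y_\ell+x$. If $x>0$, the probability of passing is at most $e^{-2x^2/y_\ell^2}$.

**Cost.** Let $G_\ell$ be the cost of pulling every arm of $A_\ell$ once, with $G_\ell=0$ if stage $\ell$ is not reached. If the stage is reached, then $|A_{\ell-1}|\le\min\{B,8N_\ell\}$. By fact 3,

$$E[G_\ell]\le5y_\ell\min\{B,8N_\ell\}.$$

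Stage $\ell$ is followed by another stage, by the computation of $S$, or by MOSS. Each has conditional expected cost $O(G_\ell y_\ell^{-2}\ln(1/\delta_\ell))$. This is immediate for the first two. For MOSS, playing the best arm of $A_L$ throughout would cost at most $K_1G_L/\varepsilon^2$. The regret against that arm is $O(|A_L|/\varepsilon)$, and $G_L\ge\varepsilon|A_L|$.

Stage $0$ itself costs $O(B\ln(1/\delta_0))$, which is bounded by a constant times the $\ell=0$ term below. The total expected cost is therefore at most a constant times

$$\sum_\ell\ln\frac1{\delta_\ell}\,\min\Big\{\frac B{y_\ell},\frac{y_\ell}{\sigma^2}\Big\}=\frac{400\sqrt B}\sigma\sum_\ell\delta_\ell\ln\frac1{\delta_\ell}=O\Big(\frac{\sqrt B}\sigma\Big).$$

The last sum is bounded because $\delta_\ell$ decays geometrically on both sides of the scale $h$.

**The stopping stage.** For the analysis, run all stages without stopping. Let $p_\ell(\mu)$ be the probability that an arm with mean $\mu$ belongs to $A_\ell$. It is nondecreasing in $\mu$, since rewards are Bernoulli. Put $m_\ell=\sum_jp_\ell(\mu_{i^*j})$. Arms survive independently, so by Assumption 1 the mean and variance of $|A_\ell|$ are at most $m_\ell$ in every cluster.

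Call the seed *regular* if $|m_\ell-UN_\ell|\ge N_\ell^{3/4}$ for all $\ell$. It is irregular with probability at most $\sum_\ell2N_\ell^{-1/4}<0.1$.

Fix a regular seed. Let $\ell^*$ be the first $\ell$ with $m_\ell>UN_\ell$, or $L+1$ if there is none. Then $\ell^*\ge1$. By Chebyshev's inequality, on any cluster the probe stops before stage $\ell^*$ with probability at most

$$\sum_{\ell<\ell^*}\frac{2N_\ell}{N_\ell^{3/2}}<0.001. \tag{3}$$

**Case $\ell^*=L+1$.** Take $z=(-L-1,\ \nu^*-\varepsilon/32)$. The noise in the average reward of MOSS has second moment at most $\varepsilon^2/K_1$. Its expected regret per round against the best arm of $A_L$ is $O(\varepsilon/\sqrt{K_1})$.

On $i^*$, stopping at any stage gives $Z\ge z$. The best arm belongs to $A_L$ with probability at least $0.99$, by fact 1. On a bad cluster, all means are at most $\nu^*-\varepsilon/16$. For large $K_1$, (3) and the inequalities of Markov and Chebyshev now give both conditions of Definition 1.

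**Case $\ell^*\le L$.** Write $y,N,p$ for the quantities at stage $\ell^*$. We have

$$N<m_{\ell^*}\le m_{\ell^*-1}\le8N. \tag{4}$$

By regularity and Chebyshev's inequality, the probe on $i^*$ fails to stop by stage $\ell^*$ with probability at most $8N^{-1/2}<0.001$.

Let $V=(\bar X-\theta+5y)_+/y$ be the score of a surviving arm with mean $\mu$, and let $\varphi(\mu)=E[V]$. Every arm has $\mu\le\theta+y$, so $E[V^2]\le37$.

The function $\varphi$ is a Bernstein polynomial of a convex nondecreasing function. Hence it is convex and nondecreasing on $[0,1]$. The point $\theta-5y$ lies in this interval, because $\theta\ge1/4-1/64$ and $y\le1/32$. Since $\bar X$ has standard deviation at most $y/2$, we have $\varphi(\theta-5y)\le1/2$. Jensen's inequality gives $\varphi(\theta-4y)\ge1$. Convexity and $\sigma\le y$ then imply

$$\varphi(\mu)-\varphi(\mu-\sigma)\ge\frac\sigma{2y}\qquad\text{for }\mu\ge\theta-3y. \tag{5}$$

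By fact 2 and (4), the arms of $i^*$ below $\theta-3y$ contribute at most $8N/400$ to $m_{\ell^*}$. The other arms therefore contribute at least $N/2$.

Consider $S$ at stage $\ell^*$ of the unstopped process. On cluster $i$, its mean is $E_i[S]=\sum_rp(\mu_{i,(r)})\varphi(\mu_{i,(r)})$, and its variance is at most $37\cdot8N$. For a bad cluster, monotonicity of $p$ and (5) give

$$E_{i^*}[S]-E_i[S]\ \ge\ \sum_rp(\mu_{i^*,(r)})\big[\varphi(\mu_{i^*,(r)})-\varphi(\mu_{i,(r)})\big]\ \ge\ \frac\sigma{2y}\cdot\frac N2=2500\sqrt N .$$

Take $z=(-\ell^*,\ E_{i^*}[S]-1250\sqrt N)$. On $i^*$ and on each bad cluster, $S$ falls on the wrong side of this threshold with probability at most $296/1250^2<0.001$. Together with the bounds on the stopping stage, this proves part (a).

**Finish.** The regret of MOSS within the cluster has mean $O(\sqrt{K_1}B/\varepsilon)$. The returned arm is below $\nu_i$ by $O(\varepsilon/\sqrt{K_1})$ in expectation. Beyond this regret, the cost is $(\varepsilon+\Delta_i)K_1B/\varepsilon^2=O(B/\varepsilon)$. Two applications of Markov's inequality prove part (b). ∎

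### C.2 Proof of Lemma 1 for $d<B$

Since $\varepsilon\ge T^{-1/2}$ and $\rho\ge B^{-1/2}$, any run makes at most $\lambda(eBT)^{O(1)}$ pulls. A measurement errs by its stated accuracy or more with probability at most $2e^{-2\lambda}$. For large $K_2$, the event that any measurement does so has probability at most $0.01$ and contributes $O(1)$ to the expected cost. We work outside this event.

**Climb** returns $\hat\mu\ge\max_I\mu-y/2$, using $O(\Lambda d/y^2)$ pulls.

The count holds because each iteration multiplies $w$ by at most $2/3$. If the maximizer over $I$ is never discarded, it is the last grid arm. Otherwise, consider the iteration that discards it. The means are monotone between $a$ and $b$, and the comparison was wrong. Hence $D_Lw/3\le|\mu_a-\mu_b|<y/(12\sqrt d)$. Some grid arm of that iteration is within distance $w/d$ of the maximizer. Its mean is below the maximum by at most

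$$\frac{D_Hw}d\le\frac{\kappa y}{4d^{3/2}}=\frac y4 ,$$

which proves the claim.

**Level**, when $\mu_u\ge t+\eta$, returns an interval $W$ with

$$\{j\in I:\mu_j\ge t+\eta\}\subseteq W\subseteq\{j:\mu_j>t-\eta\}, \tag{6}$$

using $O(\Lambda/\eta^2)$ pulls.

Both final inner ends have means above $t-\eta$, and by unimodality so does every arm between them. Each outer end either lies outside $I$ or has mean below $t+\eta\le\mu_u$. In the latter case all arms beyond it have still smaller means. This proves (6).

**Descend** is used with $y_{\min}\ge4\varepsilon$. If step $y$ does not reject, then $\mu_u>\theta-5y/4$, so (6) applies. By induction, after that step

$$\{j:\mu_j\ge\theta-2y\}\subseteq I\subseteq\{j:\mu_j>\theta-4y\}. \tag{7}$$

Each pull in step $y$ therefore costs $O(y)$, and the total cost is $O(\Lambda d/y_{\min})$. A cluster that is not bad has $\nu_i\ge\theta-17\varepsilon/16\ge\theta-y/2$. Its peak stays in $I$, and it is never rejected.

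In Finish, each pull of the last Climb costs $O(\varepsilon)$, and the returned arm is within $\varepsilon/16$ of $\nu_i$. This proves part (b).

**The probe** costs $O(\Lambda d/h+\Lambda h/\sigma^2)=O(\Lambda\sqrt d/\sigma)$. Put $t=\theta-2h$. Let $r\ge1$ be the number of arms of $i^*$ with mean at least $t+\sigma/4$, and take $z=(r,\ \mu_{i^*,(r)}-\sigma/2)$.

On $i^*$, (6) and (7) show that $W$ contains these $r$ arms. Either $|W|>r$, or both ends of $W$ have mean at least $\mu_{i^*,(r)}$. In both cases $Z\ge z$.

On a bad cluster $i$, rejection gives $Z<z$, so suppose it is not rejected. If $|W|>r$, then $\mu_{i,(r+1)}>t-\sigma/4$. This gives $\mu_{i^*,(r+1)}>t+3\sigma/4$, contradicting the definition of $r$. If $|W|=r$, the smallest mean in $W$ occurs at an end and is at most $\mu_{i,(r)}\le\mu_{i^*,(r)}-\sigma$. Thus $Z<z$ in every case. ∎

### C.3 Proof of Theorem 1

**Lemma 2.** *Under the conditions of Lemma 1, with probability at least $1/2$, Trial$(\varepsilon,\theta)$ has cost at most $Q(\varepsilon)$ and returns an arm with gap at most $\varepsilon/8$.*

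**Proof.** Fix a seed for which $z$ exists, and let $p_i=P(Z\ge z)$ on cluster $i$. We track the property that some cluster entering round $s$ has $p_i\ge\alpha_s$. It holds for $s=1$.

A score in round $s$ is at least $z$ exactly when a fraction at least $\beta_s$ of the outputs are. Call the score *misleading* if $p_i\ge\alpha_s$ and the score is below $z$, or if $p_i<\alpha_{s+1}$ and the score is at least $z$. We have $\alpha_s-\beta_s=\beta_s-\alpha_{s+1}\ge0.2/s^2$. By Chebyshev's inequality, a score is misleading with probability at most $1/(64s^2)$.

Suppose the property is lost in round $s$. Then either a fixed cluster with $p_i\ge\alpha_s$ has a misleading score, or all the retained clusters do. The retained clusters are at least half of those entering. By Markov's inequality, the property is lost with probability at most $3/(64s^2)$. These bounds sum to less than $0.1$. If the property is never lost, the winner has $p_i>0.1$ and is not bad.

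The number of probes is $O(\sum_sC2^{-s}s^6)=O(C)$. With probability at least $0.9$, their total cost is at most ten times its expectation. The failure probabilities for the seed, the tournament, this cost bound and Finish add up to at most $1/2$. ∎

Since $\varepsilon_0<1$, the outer minimum in (1) is not attained by $T$. Substitution then gives

$$\varepsilon_0\ge T^{-1/2},\qquad Q(\varepsilon_0)=O(T\varepsilon_0),\qquad 1/\varepsilon_k\le Q(\varepsilon_k)\le2^{-k}Q(\varepsilon_0). \tag{8}$$

We define all random variables by letting the algorithm run past time $T$. Call index $k$ *good* if $|\theta_k-\nu^*|\le\varepsilon_k$ and $x_k$ has gap at most $\varepsilon_k$. Index $M$ is good.

**One phase.** Suppose $k\ge1$ is good. Write $\varepsilon=\varepsilon_k$ and $q=300kQ(\varepsilon)$, and consider an attempt run without abandonment. On the event of Lemma 2, its cost including the final pulls is at most $q$. It then makes at most $q/\varepsilon\le q^2$ pulls.

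The conditional mean of $\theta_k+2\varepsilon-X_t$ is at most three times the cost of the pull. By Doob's inequality, the accumulated noise exceeds $q$ within $q^2$ pulls with probability at most $1/4$. So with probability at least $1/4$, the monitored sum never exceeds $4q$, and the attempt is completed with an arm of gap at most $\varepsilon/8$.

Each final average errs by more than $\varepsilon/8$ with probability at most $2e^{-8k}$. Suppose that some attempt succeeds and no average errs by this much. Then the selected average is within $\varepsilon/4$ of $\nu^*$, so it is not clipped. The selected arm has gap at most $3\varepsilon/8$. Hence $k-1$ is good, except with probability at most

$$(3/4)^{10k}+20ke^{-8k}\le4^{-k}.$$

Let $J$ be the smallest index such that $M,\dots,J$ are all good. Then $P(J=k)\le4^{-k}$ for $k\ge1$, so $E[\varepsilon_J]\le2\varepsilon_0$. Clipping gives $|\theta_k-\nu^*|\le5\varepsilon_J$ for $k<J$.

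**Step 2.** In phase $k$,

$$\nu^*-X_t\le5\varepsilon_J+(\theta_k+2\varepsilon_k-X_t).$$

Over any initial part of an attempt, the bracketed terms sum to at most $1200kQ(\varepsilon_k)+3$. By (8), their total over all attempts is $O(\sum_kk^2Q(\varepsilon_k))=O(Q(\varepsilon_0))$.

**Step 3.** While $x_k$ is pulled,

$$\nu^*-X_t\le5\varepsilon_J+4\varepsilon_k+(\theta_k-3\varepsilon_k-X_t).$$

The bracketed terms sum to at most $\sum_k((k+1)/\varepsilon_k+1)=O(1/\varepsilon_0)$.

If $k$ is good, each bracketed term has mean at most $-\varepsilon_k$. By Hoeffding's lemma, the exponential of $8\varepsilon_k$ times their partial sum is a supermartingale. Thus $x_k$ is ever dropped with probability at most $e^{-8(k+1)}$.

Let $J'$ be the largest index used in Step 3. For $k\ge1$,

$$P(J'\ge k)\le P(J\ge k)+e^{-8k}=O(4^{-k}),$$

so $E[\varepsilon_{J'}]=O(\varepsilon_0)$. Summing over the first $T$ rounds gives

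$$E[R(T)]\le T\,E[5\varepsilon_J+4\varepsilon_{J'}]+O(Q(\varepsilon_0))=O(T\varepsilon_0)=O(\sqrt\Lambda\,\Phi).\qquad∎$$

### C.4 Proof of Theorems 2 and 3

If $d<20$, then $\Phi=O(\min\{T,\sqrt{CT}\})$. Apply the classical $C$-armed lower bound to flat clusters, and add $\eta j$ to the mean of arm $j$ in every cluster. The clusters are now congruent with slope ratio $1$. As $\eta\to0$, the expected regret converges to that of the flat instance, uniformly over algorithms. This proves Theorem 2 for $d<20$. From now on, $d\ge20$.

**Construction.** In this subsection $\sigma$ and $\Delta$ are free parameters satisfying

$$0<\sigma\le\Delta\le h:=\min\{1/8,\ \sigma\sqrt d\}.$$

Let $D=\lfloor d/10\rfloor$ and $w=\lfloor B/D\rfloor$. Then $D\ge\max\{2,d/20\}$ and $B/w\le2D$. For ranks $r=1,\dots,B$, define

$$\psi_r=\Big(1-\frac{r-1}w\Big)_+,\qquad v_r=\frac14+\sigma\frac{B-r}B+h\psi_r,\qquad v'_r=v_r+\sigma+(\Delta-\sigma)\psi_r .$$

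Fix $D$ disjoint blocks of $w$ consecutive arms. Each cluster chooses a block $\{b+1,\dots,b+w\}$ independently and uniformly. Rank its arms by their distance from $b+\lfloor w/2\rfloor+1$, breaking ties to the left. The first $w$ ranks are exactly the chosen block.

In a *null instance*, the arm of rank $r$ has mean $v_r$ in every cluster. In an *$i$-raised instance*, cluster $i$ uses $v'_r$ instead. All rewards are Bernoulli, with means in $[1/4,5/8]$.

Every cluster is unimodal, and neighboring arms differ in rank by $1$ or $2$. Consecutive ranks differ in mean by at least $\sigma/B$ and at most $\sigma/B+2h/w$. The slope ratio is therefore at most

$$2+\frac{4hB}{\sigma w}\le2+0.8d^{3/2}\le d^{3/2}.$$

Null instances are congruent, and every arm outside its cluster's block has gap at least $h$. In an $i$-raised instance, every other cluster has gap $\Delta$, and Assumption 1 holds with $\rho=\sigma/\Delta$. If $\Delta=\sigma$, all these instances are congruent with the same profile.

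**Lemma 3.** *Let $1\le n\le T$ and $(n-1)\sigma^2\le c_0:=1/32000$. For every algorithm, at least one of the following holds:*

*(i) Some null instance has expected regret at least $Chn/16$.*

*(ii) Some raised instance has expected regret at least $3\Delta(T-n+1)/8$.*

*If the construction is used with a single cluster, then (i) holds.*

**Proof.** Let $P$ and $P'_i$ be the joint laws of the blocks and the history under the null and $i$-raised models. Let $P_i$ be obtained from $P$ by setting all means of cluster $i$ to $1/4$. Under $P_i$, the block of cluster $i$ is independent of the history.

Stop the history when cluster $i$ is selected for the $n$-th time, before its reward is seen, or at time $T$. The stopped history contains at most $n-1$ rewards from cluster $i$.

In both models, a mean differs from $1/4$ by at most $2\sigma$ outside the block and by at most $3h$ inside it. Also $\mathrm{kl}(1/4,\mu)\le\frac{16}3(\mu-1/4)^2$ for $\mu\in[1/4,3/4]$. Average over the independent block and apply the chain rule. The divergence from the stopped law $P_i$ to either $P$ or $P'_i$ is at most

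$$(n-1)\frac{16}3\Big(4\sigma^2+\frac{9h^2}D\Big)\le1000(n-1)\sigma^2\le\frac1{32}.$$

By Pinsker's inequality, both total variation distances are at most $1/8$.

Let $F_i$ be the event that cluster $i$ is selected at least $n$ times. Let $H_i\subseteq F_i$ be the event that at least $n/2$ of its first $n$ selections miss its block. Both events are determined by the blocks and the stopped history. At most one block can receive more than $n/2$ of these selections, so $P_i(H_i)\ge P_i(F_i)/2$.

If $P_i(F_i)\ge1/2$ for every $i$, then $P(H_i)\ge1/8$ for every $i$. Each event $H_i$ causes regret at least $hn/2$ in cluster $i$, which gives (i). With a single cluster, $F_1$ is certain, so this case applies.

Otherwise $P'_i(F_i^c)\ge3/8$ for some $i$. On $F_i^c$, at least $T-n+1$ pulls go to other clusters, which gives (ii). ∎

**The term $\sqrt{dT}$.** An algorithm run on $C$ identical copies of a cluster is an algorithm for one cluster. Apply Lemma 3 to a single cluster with $n=T$ and $\Delta=\sigma=\sqrt{c_0/T}$. This gives regret $hT/16=\Omega(\min\{T,\sqrt{dT}\})$ on a congruent instance.

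**The term depending on $C$.** Put

$$\xi=\min\Big\{1,\ \Big(\frac C{\rho^2T}\Big)^{1/3},\ \Big(\frac{C\sqrt d}{\rho T}\Big)^{1/2}\Big\},$$

and choose $\Delta=\xi/8$, $\sigma=\rho\Delta$ and $n=\lceil\min\{c_0/\sigma^2,\ T/2\}\rceil$. We have $\Delta\le h$ because $\rho\sqrt d\ge1$.

Alternative (ii) gives regret at least $3\Delta T/16$. Alternative (i) gives at least $\frac1{16}\min\{c_0Ch/\sigma^2,\ ChT/2\}$. Here $ChT/2\ge\Delta T$, and

$$\frac{Ch}{\sigma^2}=8\min\Big\{\frac C{\rho^2\xi^2},\ \frac{C\sqrt d}{\rho\xi}\Big\}\ge8T\xi .$$

In either case the regret is $\Omega(T\xi)$. Since $\Phi\le\min\{T,\sqrt{dT}\}+T\xi$, the lower bound of Theorem 2 follows. For $\rho=1$, each construction uses one fixed profile, so revealing it does not affect the argument.

**Theorem 3.** Choose $\Delta=6R/T$, $\sigma=\Delta/\sqrt d$ and $n=\lceil c_0/\sigma^2\rceil$. The bounds on $R$ give $h=\Delta$ and $n-1\le T/2$. Alternative (ii) would give regret at least $9R/8$, which is excluded. Alternative (i) therefore holds and gives regret at least

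$$\frac{c_0Cd}{16\Delta}=\frac{c_0\,dCT}{96R}.\qquad∎$$
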